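# The $\ell_{2,q}$ regularized group sparse optimization: a recovery bound under the sharp isometry condition for each signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery bounds for $\ell_{2,q}$ regularized least squares, $0<q<1$, under the group restricted isometry property (GRIP). The known sharp isometry conditions concern the worst signal of a given sparsity. We determine the condition required by an individual signal. Firstly, we attach an explicit critical order $S(z)$ to each signal $z$ with at most $t$ nonzero groups. For GRIP orders $s\ge\frac{2-q}{2-2q}(t+1)$, a recovery bound holds when $s>S(z)$ and can fail when $s\le S(z)-1$. For the other orders $s>t$, the threshold is found within a factor $2/(1+q)$, up to rounding. Secondly, for every $q$ and every GRIP constant below 1, order $t+O(\nu)$ suffices, where $\nu$ is the largest number of groups with comparable norms. Thirdly, our bound holds on a whole sublevel set of the objective and contains the global and local GRIP bounds of Feng, Yan and Wu.

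**Keywords:** Group sparsity; Recovery bound; Restricted isometry property; Nonconvex regularization; Dependent rounding

## 1. Introduction

Many signals consist of groups of coefficients, most of which are zero or small. We wish to estimate such a signal $x^o\in\mathbf R^N$ from
$$d=Ax^o+\xi,\qquad A\in\mathbf R^{M\times N},\quad \|\xi\|=\varepsilon, \tag{1}$$
through the nonconvex model
$$\min_{x\in\mathbf R^N}F(x):=\|Ax-d\|^2+\alpha\|x\|_{2,q}^q,\qquad 0<q<1,\quad\alpha>0. \tag{2}$$

Feng, Yan and Wu [1, Theorem 4.3] analyzed (2) under GRIP of order $2t$ with constant $\delta$. For $(q,\delta)$ in a region derived from the work of Sun [2], they proved that $F(x)\le F(x^o)$ implies
$$\|x-x^o\|_{2,q}^q\le C\Big(\frac{\varepsilon^2}{\alpha}+\sigma_{t,q}(x^o)+t^{1-\frac q2}\varepsilon^q+t^{1-\frac q2}F(x^o)^{\frac q2}\Big). \tag{3}$$
Here $\sigma_{t,q}$ is the error of best $t$-group approximation in $\|\cdot\|_{2,q}^q$. If $x$ is also a local minimizer whose active columns have full row rank, the last term may be replaced by $t^{1-q/2}n^{q/2}\alpha^{q/(2-q)}$, where $n$ is the number of groups. Earlier, Hu et al. [3] obtained noiseless sublevel set bounds under a restricted eigenvalue condition, and an $O(\alpha)$ error along a path of local minimizers.

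Sharp conditions are available for recovering all sparse signals at once. For $q=1$, see Cai and Zhang [4] and, for the regularized model, [5]. For $q<1$, Zhang and Li [6] found the optimal constant at order $2t$, matching the counterexamples of Davies and Gribonval [7]. Other orders and block versions are treated in [8,9].

When $q<1$, however, recovery depends on the magnitudes of the groups, and uniform conditions ignore them. Sufficient conditions involving magnitudes have appeared for concave penalties [10] and for greedy methods [11,12]. We know of no earlier work that determines the isometry condition needed by a given signal. Our contributions are the following.

- We find this condition for each signal, leaving at most one integer order undecided in the range $s\ge\frac{2-q}{2-2q}(t+1)$; see Theorems 4.2 and 5.1. At order $2t$, the range includes $q=1/2$ for $t\ge3$ and each $q<2/3$ for large $t$. Outside it, a factor $2/(1+q)$ remains.
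- We obtain a recovery bound for every $(q,\delta)\in(0,1)^2$, in terms of an effective sparsity $k(z)\le t$. Its worst case $k(z)=t$ gives the threshold of [6]; see Corollary 4.3 and Remark 5.2.
- We prove the local bound of [1] with $t$ in place of $n$, without local minimality or a rank assumption; see Corollary 4.3.
- For Gaussian matrices, small effective sparsity reduces the usual logarithmic factor in the number of measurements, and can remove it; see Corollary 6.1.

Section 2 contains definitions and two lemmas. Section 3 proves the main inequality, and Section 4 derives the recovery bound. Necessity is shown in Section 5. Section 6 treats Gaussian matrices, and Section 7 concludes.

## 2. Notations and preliminaries

The coordinates are partitioned into $n$ groups, and $x_i$ denotes the $i$th **group** of $x$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{2,q}^q=\sum_i\|x_i\|^q$, and $\|x\|_{2,0}$ for the number of nonzero groups. A vector is $s$-sparse if $\|x\|_{2,0}\le s$. For a set $T$ of groups, $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. Throughout, $1\le t<s\le n$ are integers, $q,\delta\in(0,1)$, and
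$$\beta:=\frac{2\delta}{1+\delta}\in(0,1).$$

We use the subadditivity of $\|\cdot\|_{2,q}^q$, Hölder's inequality $\|x_T\|_{2,q}^q\le|T|^{1-q/2}\|x_T\|^q$, and
$$\|x_i\|^q-\|x_i+h_i\|^q\le\min\{\|x_i\|^q,\ \|x_i\|^{q-1}\|h_i\|\},\qquad x_i\ne0. \tag{4}$$
The last inequality holds because $b^q\ge a^{q-1}b$ for $0\le b\le a$.

**Definition 2.1.** The matrix $A$ satisfies GRIP$(s,\delta)$ if $(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$ for all $s$-sparse $x$.

**Definition 2.2.** For $u,w\ge0$, put
$$\chi(w):=\beta w^2-(w^2-1)_+,\qquad \psi(u):=\max_{w\ge0}\big\{\chi(w)+\beta(u^q-|u-w|^q)\big\}.$$
The *critical order* and the *effective sparsity* of $z\in\mathbf R^N$ are
$$S(z):=\sup_{a>0}\sum_{i=1}^n\psi\Big(\frac{\|z_i\|}{a}\Big),\qquad k(z):=\sup_{h\ne0}\left(\frac{(\|z\|_{2,q}^q-\|z+h\|_{2,q}^q)_+}{\|h\|^q}\right)^{\frac2{2-q}}.$$

Note that $\chi(w)\le\beta\min\{1,w^q\}$, $\psi\ge0$ and $\psi(0)=0$. Subadditivity and Hölder's inequality give $k(z)\le\|z\|_{2,0}$. We also need
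$$\Lambda:=\max_{w\ge0}\{\beta w^q-(1-\beta)w^2\}=\frac{(2-q)\delta}{1+\delta}\Big(\frac{q\delta}{1-\delta}\Big)^{\frac q{2-q}}. \tag{5}$$

The effective sparsity counts the groups on the most crowded scale.

**Lemma 2.3.** *Let $\nu(z):=\max_{b>0}\#\{i:b<\|z_i\|\le2b\}$. Then $\nu(z)/4\le k(z)\le C_q\nu(z)$, where $C_q$ depends only on $q$.*

**Proof.** Let $z\ne0$ and $\nu=\nu(z)$. Deleting $\nu$ groups with norms in $(b,2b]$ lowers $\|z\|_{2,q}^q$ by at least $\nu b^q$ and moves $z$ by at most $2b\sqrt\nu$. This gives the lower bound. For any $h\neq0$ and $b>0$, summing (4) over dyadic intervals gives
$$\begin{aligned}\|z\|_{2,q}^q-\|z+h\|_{2,q}^q&\le\sum_{\|z_i\|\le b}\|z_i\|^q+\|h\|\Big(\sum_{\|z_i\|>b}\|z_i\|^{2q-2}\Big)^{1/2}\\&\le\frac{\nu b^q}{1-2^{-q}}+\frac{\sqrt\nu\, b^{q-1}\|h\|}{\sqrt{1-4^{q-1}}}.\end{aligned}$$
Take $b=\|h\|/\sqrt\nu$. □

The rounding procedure below is the pivotal method of Deville and Tillé [13]; see also Srinivasan [14].

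**Lemma 2.4.** *Let $A$ satisfy GRIP$(s,\delta)$, let $J\subseteq I$ be sets of groups, and let $p\in[0,1]^I$. There is a random $\pi\in[0,1]^I$ with $\mathbb E\pi=p$ such that:*

(i) *$\sum_I\pi_i=\sum_Ip_i$, and at most one $\pi_i$ is fractional;*

(ii) *at least $\lfloor\sum_Jp_i\rfloor$ indices $i\in J$ have $\pi_i=1$;*

(iii) *for each $u\in\mathbf R^N$, the vector $e$ with $e_i=(\pi_i-p_i)u_i$ on $I$, and zero elsewhere, satisfies*
$$\mathbb E\|Ae\|^2\le(1+\delta)\mathbb E\|e\|^2. \tag{6}$$

**Proof.** Start from $p$. While two coordinates are fractional, change them by opposite amounts until one reaches 0 or 1. Choose between the two directions with probabilities that make the expected change zero. Use pairs in $J$ as long as possible. The process stops within $|I|$ steps and yields (i) and (ii).

The vector $e$ is a sum of 2-sparse martingale differences $\Delta_j$. Since $s\ge2$,
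$$\mathbb E\|Ae\|^2=\sum_j\mathbb E\|A\Delta_j\|^2\le(1+\delta)\sum_j\mathbb E\|\Delta_j\|^2=(1+\delta)\mathbb E\|e\|^2.\qquad\square$$

We call $\pi$ a *rounding* of $p$. If $\sum_Ip_i$ is an integer, then $\pi\in\{0,1\}^I$.

## 3. A lower bound outside the support

This section shows that a vector close to $\ker A$ must carry substantial $\ell_{2,q}$ mass outside any set of $t$ groups. We treat three choices of a function $\varphi$ and an integer $s'$:

- **(a)** $\varphi=\chi$ and $s'=s$, under the assumption $s\ge\frac{2-q}{2-2q}(t+1)$;
- **(b)** $\varphi(w)=\min\{\beta w,\,1-(1-\beta)w^2\}$ and $s'=s-1$;
- **(c)** $\varphi(w)=1-(1-\beta)w^2$ and $s'=s$.

Averaging the isometry inequalities over sparse vectors goes back to [4], and our constructions for (b) and (c) adapt those of [4] and [6], respectively. Case (a), which gives the sharp result, needs two successive roundings.

**Theorem 3.1.** *Let $A$ satisfy GRIP$(s,\delta)$, let $|T|=t$, and let $h$ have positive, pairwise distinct group norms. In each of the cases (a)–(c) there is $a>0$ such that, with*
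$$w_i:=\|h_i\|/a,\qquad R:=2\|Ah\|(\sqrt s\,a+\|h\|),$$
*we have*
$$s'\le\sum_{i\in T}\varphi(w_i)+\beta\sum_{i\notin T}w_i^q+\frac R{a^2}, \tag{7}$$
$$\|h\|\le C_0(\sqrt s\,a+\|Ah\|), \tag{8}$$
*where $C_0$ depends only on $\delta$.*

**Proof.** Put $c=1-q/2$ and $r=(1-c)/c=q/(2-q)<1$.

*Step 1: choose the scale.* For $a>0$, assign a pair $(p_i,b_i)$ to each group according to $w=w_i$:

| Case and groups | Breakpoint | Below it | Above it |
|---|---|---|---|
| (a), $i\in T$ | $1$ | $(0,\ w)$ | $(1,\ w)$ |
| (a), $i\notin T$ | $1/\beta$ | $(c\beta w,\ 1)$ | $(1,\ \beta w)$ |
| (b), all $i$ | $1$ | $(\beta w/2,\ 1)$ | $(1,\ w)$ |
| (c), $i\notin T$ | $1/(c\beta)$ | $(c\beta w,\ 1)$ | $(1,\ \beta w)$ |

In case (c), use $(1,w)$ for every $i\in T$, and use the last column at the breakpoint. At a breakpoint of (a) or (b) the two values of $b_i$ agree, and we allow $p_i$ to be anywhere between its two values.

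As $1/a$ increases, $\sum_ip_i$ increases to $n$. It starts from 0 in (a) and (b), and from $t$ in (c). All jumps have been filled in, so we can fix $a$ and $p$ with $\sum_ip_i=s'$. Define
$$u_i=\frac{b_i}{\beta w_i}h_i,\qquad \mu_i=p_iu_i.$$

*Step 2: construct two sparse vectors.* We construct random $s$-sparse vectors $v,v'$, where $v_i=\omega_iu_i$, $\omega_i\in\{0,1\}$ and $\mathbb E\omega_i=p_i$. In particular, $\mathbb Ev=\mu$. They will satisfy, for every matrix $B$ with $N$ columns,
$$\mathbb E\|Bv\|^2-\mathbb E\|Bv'\|^2=\langle Bh,B(2\mu-h)\rangle+\theta\,\mathbb E\|Be\|^2, \tag{9}$$
with a number $\theta\ge0$ and a random vector $e$ obeying (6).

*Case (a).* Let $I=\{i\notin T:w_i<1/\beta\}$. Then $h_i=\beta w_iu_i$ on $I$, and $h_i=u_i$ outside $T\cup I$. Let $\pi$ be a rounding of $(\beta w_i)_{i\in I}$. Set
$$y_i=\pi_iu_i,\quad\tilde p_i=c\pi_i\quad(i\in I),\qquad y_i=h_i,\quad\tilde p_i=p_i\quad(i\notin I).$$
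The vector $e=y-h$ has mean zero and obeys (6). Moreover, $\mathbb E\tilde p=p$ and $\sum_i\tilde p_i=s$.

Given $\pi$, let $\omega$ be a rounding of $\tilde p$ with $J=\{i\notin T:y_i=u_i\}$. This defines an $s$-sparse vector $v$. Put $v'=y-v$.

A nonzero group of $v'$ lies in $T$, or is the single possible group with fractional $\pi_i$, or lies in $J$ and has $\omega_i=0$. Since $\tilde p_i\ge c$ on $J$, Lemma 2.4(ii) bounds the number of groups of the last kind by
$$\Big\lceil\sum_{i\in J}(1-\tilde p_i)\Big\rceil\le\lceil rs\rceil\le s-t-1.$$
The final inequality is the assumption in (a). Thus $v'$ is $s$-sparse. Finally,
$$v+v'=h+e,\qquad\mathbb E[v-v'\mid\pi]=2(\mu+ce)-(h+e)=2\mu-h+(1-q)e.$$
Taking the expectation of $\langle B(v+v'),B(v-v')\rangle$ gives (9) with $\theta=1-q$.

*Case (b).* Let $\omega$ be a rounding of $p$, and put $v'=v+h-2\mu$. We have $h_i=2\mu_i$ when $w_i<1$, and $\omega_i=1$ when $w_i>1$. At most one group has $w_i=1$. Since $v$ is $(s-1)$-sparse, $v'$ is $s$-sparse. Identity (9) holds with $e=0$, because $\mathbb E(v+v')=h$ and $v-v'=2\mu-h$.

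*Case (c).* Let $\omega$ be a rounding of $p$, and put $e=v-\mu$ and $v'=h-\mu+re$. If $p_i<1$, then $\mu_i=ch_i$ and hence $v_i'=rv_i$. All other groups have $\omega_i=1$, so $v'$ is $s$-sparse. Expanding the squares gives (9) with $\theta=1-r^2$.

*Step 3: apply GRIP.* Take $B$ to be the identity in (9), multiply by $1+\delta$, and subtract (9) with $B=A$. By GRIP, the left side is at most $2\delta\,\mathbb E\|v\|^2$. By (6), the terms involving $e$ contribute a nonnegative amount on the right. Also, $\|A\mu\|^2\le\mathbb E\|Av\|^2\le(1+\delta)\mathbb E\|v\|^2$. Therefore
$$2\langle h,\mu\rangle-\|h\|^2-\beta\,\mathbb E\|v\|^2\le\frac{\langle Ah,A(2\mu-h)\rangle}{1+\delta}\le2\|Ah\|(\mathbb E\|v\|^2)^{1/2}.$$
Since $b_i\le\max\{1,w_i\}$, we have $\beta^2\mathbb E\|v\|^2=a^2\sum_ip_ib_i^2\le sa^2+\|h\|^2$. Multiplying the last display by $\beta/a^2$ and using $\sum_ip_i=s'$ gives
$$s'\le\sum_iV_i+\frac R{a^2},\qquad V_i:=\beta w_i^2+p_i(1+b_i^2-2b_iw_i). \tag{10}$$

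*Step 4: estimate each group.* Substitution gives $V_i=\varphi(w_i)$ for $i\in T$. In case (b) this identity holds for all $i$, and $\varphi(w)\le\beta w^q$.

Now let $i\notin T$ in case (a) or (c). Below the breakpoint,
$$V_i=\beta w_i\big(1-(1-q)(w_i-1)\big)\le\beta w_i^q,$$
by convexity of $w^{q-1}$. The bound persists at the breakpoint of (a), where increasing $p_i$ decreases $V_i$. For the remaining groups, $w_i\ge1/\beta$ and
$$V_i=1-\beta(1-\beta)w_i^2\le\beta\le\beta w_i^q.$$
Thus (10) implies (7).

To prove (8), consider $V_i+\beta(1-\beta)w_i^2$. It is at most 1 for groups assigned by the last column of the table, and for $i\in T$ in cases (a) and (c). Every other group has $b_i=1$ and $\beta w_i/2\le p_i\le1$, so
$$V_i+\beta(1-\beta)w_i^2\le2\beta w_i^2+2p_i(1-w_i)\le2p_i(1+w_i)\le6p_i/\beta.$$
The sum over all groups is therefore at most $t+6s/\beta$. Since $s'\ge t$, (10) yields
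$$\beta(1-\beta)\|h\|^2\le6sa^2/\beta+2\|Ah\|(\sqrt s\,a+\|h\|).$$
Solving this quadratic inequality gives (8). □

## 4. The recovery bound

Recovery proofs usually bound the decrease of the penalty on the support $T$ by $\|h_T\|_{2,q}^q$, as in [1, Lemma 4.2]. That step removes the signal from the problem. Because (7) is a sum over groups, we can keep the actual decrease.

Let $z$ be $t$-sparse. We assume that $A$ satisfies GRIP$(s,\delta)$ and that **one** of the following holds:
$$\begin{aligned}&\text{(a)}\quad s>S(z)\ \text{ and }\ s\ge\tfrac{2-q}{2-2q}(t+1);\\&\text{(b)}\quad s>\tfrac2{1+q}S(z)+1;\\&\text{(c)}\quad s>t+\Lambda k(z).\end{aligned} \tag{11}$$
Let $\gamma\in(0,1]$ be such that the two sides of the corresponding strict inequality differ by at least $\gamma s$. In this section, $C$ denotes constants depending only on $q,\delta,\gamma$.

**Lemma 4.1.** *For $h\in\mathbf R^N$, put $D=\|z+h\|_{2,q}^q-\|z\|_{2,q}^q$. Then*
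$$\|h\|_{2,q}^q+s^{1-\frac q2}\|h\|^q\le C\big(D_++s^{1-\frac q2}\|Ah\|^q\big). \tag{12}$$
*In particular, $z$ is the unique minimizer of $\|x\|_{2,q}$ subject to $Ax=Az$.*

**Proof.** By continuity, we may assume that the group norms of $h$ are positive and distinct. Choose $T$ containing the group support of $z$, with $|T|=t$, and apply the matching case of Theorem 3.1. Put
$$g=\sum_{i\in T}(\|z_i\|^q-\|z_i+h_i\|^q),$$
so that $\|h_{T^c}\|_{2,q}^q=D+g$.

*Step 1: bound the contribution of $T$.* We claim that
$$\sum_{i\in T}\varphi(w_i)+\beta g/a^q\le s'-\gamma s. \tag{13}$$
In case (a), the left side is at most $S(z)$, because $\|z_i+h_i\|\ge|\|z_i\|-\|h_i\||$.

In case (b), it suffices for the same reason to show that
$$\varphi(w)+\beta(u^q-|u-w|^q)\le\tfrac2{1+q}\psi(u),\qquad u,w\ge0.$$
For $w\ge1$ this follows from $\varphi(w)=\chi(w)$. For $w<1\le u$, the left side increases when $w$ is raised to 1. For $u,w<1$, we have $|u-w|^q\ge w-u$, so the left side is at most $\beta(u+u^q)$. Testing the definition of $\psi$ at $w=1$ gives, as required,
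$$\psi(u)\ge\beta\big(1+u^q-(1-u)^q\big)\ge\beta(qu+u^q)\ge\tfrac{1+q}2\beta(u+u^q).$$

In case (c), put $y=\|h_T\|/a$ and $k=k(z)$. By (5), the left side of (13) is at most
$$t-(1-\beta)y^2+\beta k^{1-q/2}y^q\le t+\Lambda k.$$

*Step 2: eliminate the scale.* Combining (7) and (13) gives
$$\gamma s\le\beta D/a^q+R/a^2.$$
Let $\eta=\gamma/(8(1+C_0))$. If $\|Ah\|\le\eta\sqrt s\,a$, then (8) gives $\|h\|\le2C_0\sqrt s\,a$ and $R\le\gamma sa^2/2$. Hence
$$s^{1-q/2}\|h\|^q\le(2C_0)^qsa^q\le2(2C_0)^qD/\gamma.$$
Otherwise, (8) gives $\|h\|\le C_0(1+1/\eta)\|Ah\|$. This bounds the second term on the left of (12) in both situations. For the first term, use
$$\|h\|_{2,q}^q=D+g+\|h_T\|_{2,q}^q\le D+2t^{1-q/2}\|h\|^q.\qquad\square$$

We measure the bias caused by regularization by
$$B_\alpha:=\Big(\sum_{x_i^o\ne0}\min\{\alpha\|x_i^o\|^q,\ \alpha^2\|x_i^o\|^{2q-2}\}\Big)^{1/2}.$$

**Theorem 4.2.** (Recovery bound) *Let $x^o\in\mathbf R^N$ and $d$ satisfy (1). Let $z$ be $t$-sparse, and put $\sigma=\|x^o-z\|_{2,q}^q$. Assume GRIP$(s,\delta)$ and one of the conditions (11). Then, for every $\alpha>0$ and every $x$ with $F(x)\le F(x^o)$,*
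$$\|x-x^o\|_{2,q}^q\le C\Big(\frac{\varepsilon^2}\alpha+\sigma+s^{1-\frac q2}(\varepsilon+B_\alpha)^q\Big), \tag{14}$$
$$\|x-x^o\|\le C\Big(\varepsilon+B_\alpha+s^{\frac12-\frac1q}\Big(\frac{\varepsilon^2}\alpha+\sigma\Big)^{\frac1q}\Big). \tag{15}$$

**Proof.** Let $h=x-x^o$. The sublevel condition reads
$$\|Ax-d\|^2\le\varepsilon^2+\alpha(\|x^o\|_{2,q}^q-\|x\|_{2,q}^q). \tag{16}$$
By subadditivity, the quantity $D$ of Lemma 4.1 satisfies
$$D\le\|x\|_{2,q}^q-\|x^o\|_{2,q}^q+2\sigma\le\varepsilon^2/\alpha+2\sigma.$$
Thus $\|h\|\le C(E+\|Ah\|)$, where $E=s^{1/2-1/q}(\varepsilon^2/\alpha+\sigma)^{1/q}$.

As in [3], we also use (16) to control the residual. Apply the first bound of (4) when $0<\|x_i^o\|\le\alpha^{1/(2-q)}$, and the second to the larger groups. The Cauchy–Schwarz inequality gives $\|Ax-d\|^2\le\varepsilon^2+B_\alpha^2+B_\alpha\|h\|$. Hence
$$\|Ah\|\le2\varepsilon+B_\alpha+\sqrt{B_\alpha\|h\|}.$$
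Young's inequality now yields $\|h\|+\|Ah\|\le C(E+\varepsilon+B_\alpha)$. This proves (15), and substitution into (12) proves (14). □

For comparison with [1], we specialize to order $2t$.

**Corollary 4.3.** *Let $A$ satisfy GRIP$(2t,\delta)$, let $z$ consist of the $t$ largest groups of $x^o$, and assume $\Lambda k(z)<t$. Then every $x$ with $F(x)\le F(x^o)$ satisfies both (3) and*
$$\|x-x^o\|_{2,q}^q\le C\Big(\frac{\varepsilon^2}\alpha+\sigma_{t,q}(x^o)+t^{1-\frac q2}\varepsilon^q+t\,\alpha^{\frac q{2-q}}\Big).$$
*If $\Lambda<1$, this holds for all $x^o$, with $C$ depending only on $q$ and $\delta$.*

**Proof.** Apply (14) under (11)(c). Since $B_\alpha^2\le F(x^o)$, we obtain (3). With $\lambda=\alpha^{1/(2-q)}$ we also have $B_\alpha^2\le t\lambda^2+\alpha\sigma$, and therefore
$$t^{1-q/2}B_\alpha^q\le t\lambda^q+(t\lambda^q)^{1-q/2}\sigma^{q/2}\le2t\lambda^q+\sigma.$$
If $\Lambda<1$, take $\gamma=(1-\Lambda)/2$. □

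**Remark 4.4.** By Lemma 2.3, any order $s>t+C_q\Lambda\nu(z)$ suffices, whatever $q$ and $\delta$ are. If the nonzero group norms decay geometrically with a fixed ratio, the required order is $t+O(1)$. This is below the order $2t$ needed to distinguish all $t$-sparse signals when $\delta$ is close to 1.

**Remark 4.5.** If $x^o=z$ and $\varepsilon=0$, then (15) gives
$$\|x-x^o\|\le C\alpha\Big(\sum_{x_i^o\ne0}\|x_i^o\|^{2q-2}\Big)^{1/2}.$$
Thus the rate obtained in [3] along one path of local minimizers holds throughout the sublevel set.

## 5. Necessity of the critical order

We now show that $S(z)$ cannot be lowered for any signal. As in [7], the measurement matrix has a one-dimensional kernel. Here the kernel is fitted to the magnitudes of $z$.

**Theorem 5.1.** *Let $z$ be $t$-sparse, and suppose that $t<s<S(z)-\beta$. If $z$ has sufficiently many zero groups, there are $A\in\mathbf R^{(N-1)\times N}$ and $c_0>0$ such that:*

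(i) *the smallest GRIP constant of $A$ at order $s$ is $\delta$;*

(ii) *for $d=Az$ and every $\alpha>0$, every global minimizer $x$ of $F$ satisfies $\|x-z\|_{2,q}^q\ge c_0$.*

*In particular, (3) and (14) fail for $x^o=z$ as $\alpha\to0$.*

**Proof.** Let $T$ be the group support of $z$. By the definition of $S(z)$, there are $a>0$ and $w_i\ge0$, $i\in T$, such that
$$\sum_{i\in T}\chi(w_i)+\beta G>s+\beta,\qquad G:=\sum_{i\in T}\Big(\Big(\frac{\|z_i\|}a\Big)^q-\Big|\frac{\|z_i\|}a-w_i\Big|^q\Big).$$
Since $\chi\le\beta$ and $t<s$, we have $G>1$. Put $L=\lceil G\rceil-1$, so that $G-1\le L<G$.

Define $h_i=-aw_iz_i/\|z_i\|$ on $T$. Give $h$ norm $a$ on each of $L$ further groups, and set the remaining groups to zero. Then
$$\|z\|_{2,q}^q-\|z+h\|_{2,q}^q=a^q(G-L)=:c_0>0.$$
Writing $w_i=\|h_i\|/a$ for all $i$, we have $\sum_i\chi(w_i)>s$, because $\chi(1)=\beta$. For any set $J$ of at most $s$ groups, it follows that
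$$\|h_J\|^2\le a^2\Big(s+\sum_i(w_i^2-1)_+\Big)\le\beta\|h\|^2.$$

Choose $A$ with $A^TA=(1+\delta)(\mathrm{Id}-hh^T/\|h\|^2)$. Every $s$-sparse $y$ satisfies $\langle h,y\rangle^2\le\beta\|h\|^2\|y\|^2$. Since $(1+\delta)(1-\beta)=1-\delta$, GRIP$(s,\delta)$ holds. Its upper bound is attained by a 2-sparse vector orthogonal to $h$, which proves (i).

Finally, $Ah=0$, so a global minimizer satisfies $\alpha\|x\|_{2,q}^q\le F(z+h)=\alpha(\|z\|_{2,q}^q-c_0)$. Subadditivity gives (ii). □

Since $\beta<1$, Theorems 4.2 and 5.1 decide all but at most one of the orders $s\ge\frac{2-q}{2-2q}(t+1)$.

**Remark 5.2.** With $\eta=(2-q)\delta/(1+\delta)$, the equation $\Lambda=1$ becomes
$$\tfrac q2\eta^{2/q}+\eta-1+\tfrac q2=0.$$
This is the threshold of Zhang and Li [6], so the signal-independent condition $\Lambda<1$ in Corollary 4.3 is theirs.

It contains the whole region of [1, Theorem 4.3]. Indeed, if $\Lambda\ge1$, the maximizer in (5) exceeds 1, and so
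$$\max_u\psi(u)=\max_w\{\chi(w)+\beta w^q\}=1+\Lambda.$$
A signal with $t$ equal nonzero group norms then has $S(z)=t(1+\Lambda)$. If $\Lambda>1$, Theorem 5.1 contradicts (3) for large $t$. Hence $\Lambda\le1$ on the region of [1], which does not depend on $t$. That region is open and $\Lambda$ increases strictly with $\delta$, so $\Lambda<1$ there.

**Remark 5.3.** Suppose that $\Lambda\ge1$, and let $z$ have $t/2$ groups of norm 1 and $t/2$ groups of norm $\rho$. Since $\psi(0^+)=0$ and $\psi(\infty)=\beta$,
$$S(z)\to\tfrac t2(1+\Lambda+\beta)\qquad\text{as }\rho\to\infty.$$
For $q=1/2$ and large $t$ and $\rho$, the critical GRIP constant at order $2t$ is therefore about $0.976$. For equal group norms it is about $0.858$.

## 6. Gaussian measurements

A Gaussian matrix with few rows has a GRIP constant close to 1. Condition (11)(c) still applies to signals of small effective sparsity.

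**Corollary 6.1.** *Let all groups have size at most $m$, let $2t\le n$ and $1\le k<e^{-22q}t$, and assume*
$$M\ge\max\Big\{4tm,\ \frac{44\,q\,t\log(en/2t)}{\log(t/k)}\Big\}.$$
*Let $G\in\mathbf R^{M\times N}$ have independent standard Gaussian entries. With probability at least $1-2e^{-M}$, a multiple of $G$ satisfies the assumptions of Theorem 4.2, with $s=2t$, for all $t$-sparse $z$ with $k(z)\le k$.*

**Proof.** Put $\ell=2t\log(en/2t)$ and $\tau=1+\ell/M$. There are at most $e^\ell$ submatrices formed by $2t$ groups, each with $K\le M/2$ columns. For $y>0$, their extreme singular values satisfy
$$\mathbb P(\sigma_{\min}\le y)\le\Big(\frac{e\sqrt M\,y}{M-K+1}\Big)^{M-K+1},\qquad\mathbb P(\sigma_{\max}\ge2\sqrt M+y)\le e^{-y^2/2};$$
see [15, Proposition A.3] and [16, Theorem II.13]. By a union bound, with probability at least $1-2e^{-M}$, all their singular values lie in
$$\big[\sqrt M\,e^{-2\tau}/(2e),\ \sqrt M(2+\sqrt{2\tau})\big].$$
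The squared ratio of the endpoints is at most $e^{11\tau}$. Thus a multiple of $G$ satisfies GRIP$(2t,\delta)$ with $(1+\delta)/(1-\delta)=e^{11\tau}$. By (5) and the assumptions, $\Lambda\le e^{11q\tau}<t/k$, which gives (11)(c). □

For example, take $m=1$, $N=t^2$ and $k=\sqrt t$, with $t$ large. Then $O(t)$ measurements suffice for the whole class. In contrast, recovering all $t$-sparse vectors by $\ell_q$ minimization requires order $t\log t$ measurements for each fixed $q\le1$ [17]. The $\ell_1$ method needs that many even on our class: its success depends only on supports and signs, and by Lemma 2.3 the class contains every such pattern. The saving does require a large dynamic range, since the $t$ nonzero entries must occupy at least $t/(4k)$ dyadic scales.

## 7. Conclusion

The GRIP condition needed by $\ell_{2,q}$ regularization is governed by the distribution of the group norms, through the critical order $S(z)$. This gives recovery bounds beyond the sharp uniform threshold, together with a matching counterexample for each signal.

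For $t<s<\frac{2-q}{2-2q}(t+1)$, our necessary and sufficient conditions may differ by the factor $2/(1+q)$, up to rounding. We do not know whether $S(z)$ remains the exact threshold there, in particular at order $2t$ with $q\ge2/3$. Like the GRIP bounds of [1], our bounds concern the sublevel set and do not assert that a particular algorithm reaches it.
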